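\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{microtype}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\alg}{\textsc{MVR}\xspace}

\title{Minimax Volume Removal for Tensor Sampling\\ under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

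\begin{document}
\maketitle

\begin{abstract}
Kronecker-structured sampling observes a tensor on a grid whose modes share a
budget of $L$ indices. Frame-potential guarantees for such designs do not
control the reconstruction error, particularly when the tensor only
approximately follows the assumed multilinear model. We propose minimax volume
removal (\alg), a randomized polynomial-time design with a mode-wise linear
decoder. Consider any known factor matrices, with ranks summing to $K_\Sigma$,
and any budget $L\ge2K_\Sigma$. For every fixed tensor, the expected squared
error of \alg is at most $L/(L-K_\Sigma)$ times that of the best model fit to
the fully observed tensor. This factor has no further dependence on the order,
the mode sizes, or the coherence. When all ranks are large compared with
$\log L$, it is asymptotically optimal in the worst case over factors, even
among adaptive samplers with nonlinear decoders. The main step is a result on
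ordinary least squares. Every $K$-dimensional problem has an unbiased estimator
that reads $\ell\ge K$ responses and has expected loss at most
$1+K/(\ell-K+1)$ times the optimum. Thus $K-1+\lceil K/\epsilon\rceil$
responses give an unbiased $(1+\epsilon)$-approximation. This improves the
earlier $O(K\log K+K/\epsilon)$ bound and answers a question of Derezi\'nski
and Warmuth.
\end{abstract}

\section{Introduction}
Sensor placement and related inverse problems ask for a few measurements from
which a whole signal can be recovered \cite{ranieri}. When the signal is a
tensor with a known multilinear model, a Kronecker-structured sampler keeps some
indices in each mode and observes their Cartesian product \cite{ortiz}. Its
cost is the total number $L$ of retained indices. The designer has to divide
this budget among the modes and choose the indices so that the reconstruction
error is small.

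Greedy-FP \cite{ortiz}, Fast Frank--Wolfe \cite{ffw}, and the spectral-residual
continuous greedy method of Li, Xu, and Xie \cite{srcg} optimize a surrogate,
the frame potential (FP). Li, Xu, and Xie point out that their FP guarantee
gives no multiplicative bound on the reconstruction error. Their
handwritten-digit experiment also indicates what such a bound must cover. The
normalized error is $0.898$ at a signal-to-noise ratio of 20~dB and $0.893$ at
40~dB, so measurement noise accounts for very little of it. The rest is due to
the part of the signal outside the model, including its aliasing into the
estimated core. This leads to the question studied here. How close can a
structured sampler come to the best model fit of an \emph{arbitrary} tensor,
and which cross-mode allocation achieves this?

Composing separate error bounds for the $R$ modes gives a factor exponential in
$R$. We show that this loss disappears when the modal estimators are unbiased
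and have small enough variance for every residual. Minimax volume removal
(\alg) constructs such estimators. For a given residual covariance, it removes
rows by volume sampling in the orthogonal complement of the model. The
resulting estimator is unbiased whichever covariance is used. We can therefore
randomize the covariance until no residual direction is unfavorable.

Let $K_r$ be the rank of mode $r$ and $K_\Sigma=\sum_rK_r$. Our contributions
are as follows.
\begin{enumerate}[leftmargin=1.8em]
\item For every rank-$K$ model with $N$ rows and every $K\le\ell<N$, we
construct an unbiased estimator that reads $\ell$ rows and has relative excess
loss at most
\[
 \varepsilon(N,K,\ell)=\frac{K}{\ell-K+1}\cdot\frac{N-\ell}{N-K}
\]
in expectation, for every fixed response (Theorem~\ref{thm:one}).
\item We show that the excess loss of the tensor sampler is at most the largest
modal bound, provided that each is at most one (Theorem~\ref{thm:tensor}). For
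$L\ge2K_\Sigma$, allocation proportional to the ranks gives the error factor
$L/(L-K_\Sigma)$. The design takes $O(\sum_rN_rK_r^2)+L^{O(1)}$ real arithmetic
operations (Theorem~\ref{thm:budget}).
\item We prove worst-case lower bounds for adaptive and nonlinear procedures
(Theorem~\ref{thm:lower}). For all ranks, no factor below $1+K_\Sigma/L$ is
possible. For ranks large compared with $\log L$, the factor $L/(L-K_\Sigma)$
is asymptotically optimal. If these ranks are also equal, a fixed ratio
$1<L/K_\Sigma<2$ forces an error exponential in $R$.
\end{enumerate}

\subsection{Related work}
For one mode, Derezi\'nski and Warmuth \cite{dw} showed that volume sampling of
exactly $K$ rows is unbiased and has loss factor at most $K+1$. They asked
whether $O(K/\epsilon)$ rows suffice for an unbiased estimator with loss factor
$1+\epsilon$. Chen and Price \cite{chenprice} obtained $O(K/\epsilon)$ rows
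without unbiasedness and proved that this order is necessary. The best unbiased
bound known to us is $O(K\log K+K/\epsilon)$, due to Derezi\'nski, Warmuth, and
Hsu \cite{dwh}. The related bound for coefficient error in \cite{dcmw} also
requires logarithmic oversampling. Randomized least squares with little
oversampling is studied in \cite{cohendolbeault,chkifa}. For $K=1$ and $\ell$
dividing $N$, our variance bound is that of the survey-sampling scheme of Rao,
Hartley, and Cochran \cite{rhc}. Theorem~\ref{thm:one} contains this case and
the case $\ell=K$.

Volume sampling \cite{drvw} also gives strong designs for white measurement
noise \cite{avron,nst,kozyrev}. Those results fix the noise covariance, whereas
our residual is arbitrary and unknown. Algorithms for Kronecker regression
\cite{diao,fahrbach} allow arbitrary responses, but they sample individual
entries and do not respect a modal budget.

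Several ingredients of our proof are known. Guruswami and Sinop \cite{gs}
obtained the factor $(\ell+1)/(\ell-K+1)$ for column selection from a
\emph{known} matrix, using the ratios of elementary symmetric polynomials that
appear below. Lemma~\ref{lem:adj} is a special case of an adjugate identity
used by Rodomanov and Kropotov \cite{rodomanov}. Mean and error formulas for
interpolation at determinantal samples, close to Lemma~\ref{lem:moments},
appear in \cite{belhadji,fanuel}. The outer iteration is online gradient ascent
\cite{zinkevich}. Our step is to treat the interpolation kernel as the strategy
of an adversary, while restricting it so that every reply is unbiased. This
converts an average-case identity into a guarantee for each unknown response.

\section{Problem formulation}
This section specifies the sampler and the error criterion, and then describes
a modal estimator through the rows that it removes. Vectors are bold italic,
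matrices are bold upright, and sets are calligraphic. Running times count real
arithmetic operations and random draws, with a symmetric eigendecomposition
charged at cubic cost.

\subsection{Tensor model and structured sampling}
As in \cite{ortiz,srcg}, the model consists of the tensors
$\mathcal G\times_1\m U_1\cdots\times_R\m U_R$, where the factors
$\m U_r\in\R^{N_r\times K_r}$ are known and have rank $K_r\ge1$. Only their
ranges matter for signal error, so we assume $\m U_r^\top\m U_r=\m I$. Put
\[
 \m U_\otimes=\m U_R\otimes\cdots\otimes\m U_1,\qquad
 \m P_r=\m U_r\m U_r^\top,\qquad
 \m P_\otimes=\m U_\otimes\m U_\otimes^\top .
\]
The signal is an arbitrary tensor in $\R^{N_1\times\cdots\times N_R}$, with
vectorization $\vc f$. Its best model fit is $\m P_\otimes\vc f$, and the
corresponding core is $\m U_\otimes^\top\vc f$.

For $\cT\subseteq[R]$, let $\m P_\cT$ be the Kronecker product with factor
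$\m I-\m P_r$ for $r\in\cT$ and $\m P_r$ for $r\notin\cT$. These are mutually
orthogonal projections, with $\m P_\emptyset=\m P_\otimes$ and
$\sum_{\cT\ne\emptyset}\m P_\cT=\m I-\m P_\otimes$.

A grid $\cL=\cL_1\times\cdots\times\cL_R$, where $\cL_r\subseteq[N_r]$,
contains $\prod_r|\cL_r|$ entries. It meets the shared budget if
$\sum_r|\cL_r|\le L$.

\subsection{Reconstruction problem under model mismatch}
A \emph{procedure} reads entries of $\vc f$ and returns an estimate
$\widehat{\vc f}$. It may be randomized, choose entries adaptively, and use any
measurable decoder. It has budget $L$ if the smallest grid containing the
entries it reads always meets the shared budget. It has \emph{error factor}
$\rho$ if
\begin{equation}
 \E\|\widehat{\vc f}-\vc f\|_2^2\le\rho\,\|\vc f-\m P_\otimes\vc f\|_2^2
 \qquad\text{for every fixed }\vc f. \label{eq:rho}
\end{equation}
The expectation is over the randomness of the procedure. Our designs are
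nonadaptive and linear, and the lower bounds cover the whole class.

Randomization is necessary for a dimension-free factor. A deterministic
procedure with finite $\rho$ returns zero on the zero tensor, after reading
within some grid. Let $\boldsymbol\Psi$ consist of the rows of $\m U_\otimes$
on that grid. Let $\lambda$ be the smallest eigenvalue of
$\boldsymbol\Psi^\top\boldsymbol\Psi$, with unit eigenvector $\vc g$. Obtain
$\vc f$ from $\m U_\otimes\vc g$ by setting the grid entries to zero. The
procedure again returns zero, while $\|\vc f\|_2^2=1-\lambda$ and
$\|\vc f-\m P_\otimes\vc f\|_2^2=\lambda(1-\lambda)$. If the rows of each
$\m U_r$ have equal norm, then $\lambda\le\prod_r|\cL_r|/N_r$. Unless the grid
is the whole tensor, this gives
\begin{equation}
 \rho\ge\prod_{r=1}^R\frac{N_r}{|\cL_r|}. \label{eq:det}
\end{equation}

\subsection{Equivalent complement problem for one mode}
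Fix a mode and drop its subscript. An \emph{unbiased $\ell$-row estimator} is a
random matrix $\m W\in\R^{K\times N}$ that always has at most $\ell$ nonzero
columns and satisfies $\m W\m U=\m I$, and whose mean is $\m U^\top$. For
$\ell=N$ we take $\m W=\m U^\top$. For $K\le\ell<N$, set
\[
 n=N-K,\qquad b=N-\ell,\qquad \gamma=\frac{N-\ell}{(\ell-K+1)(N-K)},
\]
so that $1\le b\le n$ and $\varepsilon(N,K,\ell)=\gamma K$.

Choose $\m V\in\R^{N\times n}$ such that $[\m U,\m V]$ is orthogonal. The left
inverses of $\m U$ are the matrices $\m W=\m U^\top+\m Z\m V^\top$ with
$\m Z\in\R^{K\times n}$. For a removal set $\cC\subseteq[N]$, write $\m U_\cC$
and $\m V_\cC$ for the row submatrices. The columns of $\m W$ in $\cC$ vanish
exactly when
\begin{equation}
 \m Z\m V_\cC^\top=-\m U_\cC^\top. \label{eq:feasible}
\end{equation}
We measure core error by $\|\vc g\|_{\m M}^2=\vc g^\top\m M\vc g$ for a given
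$\m M\succ0$. Signal error corresponds to $\m M=\m I$. Since
\begin{equation}
 \E\|\m W\vc f-\m U^\top\vc f\|_{\m M}^2
 =(\m V^\top\vc f)^\top\,\E[\m Z^\top\m M\m Z]\,(\m V^\top\vc f), \label{eq:var}
\end{equation}
we seek a random pair $(\cC,\m Z)$ that satisfies $|\cC|=b$,
\eqref{eq:feasible}, and $\E\m Z=\m 0$, and whose \emph{variance matrix}
$\E[\m Z^\top\m M\m Z]$ has small spectral norm. The target value is
$\beta=\gamma\tr\m M$.

\section{Minimax volume removal}
We first control the variance matrix against one residual covariance. An ascent
over covariances then controls all directions at once. A preliminary row
reduction makes the cost linear in $N$.

\subsection{Removal law and exact moments}
Let $e_j(\cdot)$ be the $j$th elementary symmetric polynomial in the
eigenvalues of a square matrix. It equals the sum of the $j\times j$ principal
minors. Given $\Sig\succ0$ of size $n\times n$, put $\m H=\Sig^{-1}$ and
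$\Gam=\m V\m H\m V^\top$. Let $\Gam_\cC=\m V_\cC\m H\m V_\cC^\top$ denote the
principal submatrix on $\cC$. For $|\cC|=b$, define
\begin{equation}
 \pi_{\Sig}(\cC)=\frac{\det\Gam_\cC}{e_b(\m H)},\qquad
 \m Z_\cC=-\m U_\cC^\top\Gam_\cC^{-1}\m V_\cC\m H
 \quad\text{when }\pi_{\Sig}(\cC)>0. \label{eq:law}
\end{equation}
The matrices $\Gam$ and $\m H$ have the same nonzero eigenvalues, so
$\pi_{\Sig}$ is a probability distribution. Substitution shows that $\m Z_\cC$
satisfies \eqref{eq:feasible} and
\begin{equation}
 \m Z_\cC\Sig\m Z_\cC^\top=\m U_\cC^\top\Gam_\cC^{-1}\m U_\cC. \label{eq:risk}
\end{equation}

\begin{lemma}[Adjugate identity]\label{lem:adj}
For every $\vc u$ in the range of $\m U$ and every $\vc w\in\R^N$,
\[
 \sum_{|\cC|=b}\vc u_\cC^\top\adj(\Gam_\cC)\,\vc w_\cC
 =e_{b-1}(\m H)\,\vc u^\top\vc w .
\]
\end{lemma}
\begin{proof}
Assume $\vc u\ne\vc 0$. Since $\Gam\vc u=\vc 0$, the matrix
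$\Gam+\vc u\vc w^\top$ is block triangular with respect to the span of $\vc u$
and its orthogonal complement. Its eigenvalues are those of $\Gam$, with one
zero replaced by $\vc u^\top\vc w$. Hence
\[
 e_b(\Gam+\vc u\vc w^\top)=e_b(\m H)+e_{b-1}(\m H)\,\vc u^\top\vc w .
\]
Its principal minor on $\cC$ is
$\det\Gam_\cC+\vc u_\cC^\top\adj(\Gam_\cC)\vc w_\cC$. Summing these minors
proves the identity.
\end{proof}

\begin{lemma}[Zero mean and average variance]\label{lem:moments}
For every $\Sig\succ0$, if $\cC\sim\pi_{\Sig}$, then
\[
 \E\m Z_\cC=\m 0,\qquad
 \E[\m Z_\cC\Sig\m Z_\cC^\top]\preceq\frac{e_{b-1}(\m H)}{e_b(\m H)}\,\m I,
 \qquad
 \frac{e_{b-1}(\m H)}{e_b(\m H)}\le\gamma\tr\Sig .
\]
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:adj} to the columns of $\m U$ and $\m V$ gives
\begin{equation}
 \sum_{|\cC|=b}\m U_\cC^\top\adj(\Gam_\cC)\m V_\cC=\m 0,\qquad
 \sum_{|\cC|=b}\m U_\cC^\top\adj(\Gam_\cC)\m U_\cC=e_{b-1}(\m H)\,\m I.
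 \label{eq:sums}
\end{equation}
Suppose that $\Gam_\cC$ is singular. Then $\adj(\Gam_\cC)\Gam_\cC=\m 0$.
Because $\m H\succ0$, the matrices $\Gam_\cC$ and $\m V_\cC$ have the same
range, so $\adj(\Gam_\cC)\m V_\cC=\m 0$. Singular sets therefore contribute
nothing to the first sum. Multiplying that sum on the right by
$-\m H/e_b(\m H)$ gives $\E\m Z_\cC=\m 0$. Singular sets contribute positive
semidefinite terms to the second sum. Dropping them and using \eqref{eq:risk}
gives the second claim.

Finally, let $p=n-b=\ell-K$. We have $e_j(\m H)=e_{n-j}(\Sig)/\det\Sig$, and
Newton's inequalities state that $e_j(\Sig)/\binom nj$ is log-concave in $j$.
Thus
\[
 \frac{e_{b-1}(\m H)}{e_b(\m H)}=\frac{e_{p+1}(\Sig)}{e_p(\Sig)}
 \le\frac{\binom n{p+1}}{\binom np}\cdot\frac{\tr\Sig}{n}=\gamma\tr\Sig .
 \qedhere
\]
\end{proof}

Write $\m B(\Sig)=\E[\m Z_\cC^\top\m M\m Z_\cC]$ for the variance matrix of
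this law. Lemma~\ref{lem:moments} gives
$\langle\Sig,\m B(\Sig)\rangle_F\le\beta$ whenever $\tr\Sig=1$. It also shows
that every mixture of these laws is unbiased.

\subsection{Bounded estimates of the variance matrix}
A nearly singular $\Gam_\cC$ can have tiny probability and still contribute
substantially to $\m B(\Sig)$. We therefore estimate $\m B(\Sig)$ by importance
sampling from
\begin{equation}
 \nu_{\Sig}(\cC)=
 \frac{\tr\bigl(\m M\m U_\cC^\top\adj(\Gam_\cC)\m U_\cC\bigr)}
 {e_{b-1}(\m H)\tr\m M},\qquad|\cC|=b. \label{eq:nu}
\end{equation}
This is a probability distribution by \eqref{eq:sums}. For
$\cC\sim\nu_{\Sig}$, define
\begin{equation}
 \widehat{\m B}=\frac{\pi_{\Sig}(\cC)}{\nu_{\Sig}(\cC)}\,
 \m Z_\cC^\top\m M\m Z_\cC, \label{eq:Bhat}
\end{equation}
with $\widehat{\m B}=\m 0$ if $\pi_{\Sig}(\cC)=0$.

\begin{lemma}[Bounded unbiased estimate]\label{lem:estimate}
Let $\Sig\succ0$ and $\tr\Sig=1$. Then $\E\widehat{\m B}=\m B(\Sig)$, and every
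realization satisfies $\widehat{\m B}\succeq0$ and
$\langle\Sig,\widehat{\m B}\rangle_F\le\beta$. Both $\pi_{\Sig}$ and
$\nu_{\Sig}$ can be sampled in $O(N^3)$ operations.
\end{lemma}
\begin{proof}
If $\pi_{\Sig}(\cC)>0$, then \eqref{eq:risk} gives
\[
 \nu_{\Sig}(\cC)=\pi_{\Sig}(\cC)\,\frac{e_b(\m H)}{e_{b-1}(\m H)\tr\m M}\,
 \langle\Sig,\m Z_\cC^\top\m M\m Z_\cC\rangle_F .
\]
Hence every set that contributes to $\m B(\Sig)$ has positive probability under
$\nu_{\Sig}$, which proves unbiasedness. The same identity shows that
$\langle\Sig,\widehat{\m B}\rangle_F$ is either zero or
$\tr\m M\cdot e_{b-1}(\m H)/e_b(\m H)$. The latter is at most $\beta$ by
Lemma~\ref{lem:moments}.

For sampling, write $\Gam=\sum_{j=1}^nh_j\vc q_j\vc q_j^\top$ with orthonormal
$\vc q_j$ and $h_j>0$. Let $\m Q^{\cJ}$ have the columns $\vc q_j$, $j\in\cJ$,
and put $h_\cJ=\prod_{j\in\cJ}h_j$. Let $\vc u$ be a unit vector in the range of
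$\m U$. The Cauchy--Binet formula for $\Gam$ and $\Gam+\vc u\vc u^\top$ gives
\[
 \det\Gam_\cC=\sum_{|\cJ|=b}h_\cJ\det(\m Q^\cJ_\cC)^2,\qquad
 \vc u_\cC^\top\adj(\Gam_\cC)\vc u_\cC
 =\sum_{|\cJ|=b-1}h_\cJ\det\bigl([\vc u,\m Q^\cJ]_\cC\bigr)^2 .
\]
To sample $\pi_{\Sig}$, draw $\cJ$ with probability proportional to $h_\cJ$,
and then draw $\cC$ with probability $\det(\m Q^\cJ_\cC)^2$. These are the two
standard steps for a fixed-size determinantal process \cite{kulesza}. Dynamic
programming and Gram--Schmidt updates implement them in $O(N^3)$ operations. To
sample $\nu_{\Sig}$, first draw $\vc a$ from an orthonormal eigenbasis of
$\m M$, with probability proportional to its eigenvalue. Then perform the same
two steps with $|\cJ|=b-1$ and the orthonormal columns $[\m U\vc a,\m Q^\cJ]$.
\end{proof}

\subsection{Covariance ascent and algorithm}
Algorithm~\ref{alg:mvr} repeatedly moves the covariance toward directions of
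large variance. It then applies the removal law of a random iterate. It does
not access the signal.

\begin{algorithm}[t]
\caption{Minimax Volume Removal (MVR) for one mode}
\label{alg:mvr}
\begin{algorithmic}[1]
\Require Orthonormal $\m U\in\R^{N\times K}$, count $K\le\ell<N$, metric
$\m M\succ0$, accuracy $\delta\in(0,1]$
\State Compute $\m V$ and set $\xi\gets\delta/3$,
$T\gets\lceil2n^2/\xi^4\rceil$, $G\gets\beta n/\xi$, $\eta\gets\sqrt{2/T}/G$
\State Let $\mathcal D=\{\Sig:\Sig\succeq(\xi/n)\m I,\ \tr\Sig=1\}$ and
$\Sig_1\gets\m I/n$
\For{$t=1,\ldots,T$}
 \State Draw a set from $\nu_{\Sig_t}$ in \eqref{eq:nu} and form
 $\widehat{\m B}_t$ by \eqref{eq:Bhat}
 \State Let $\Sig_{t+1}$ be the Frobenius projection of
 $\Sig_t+\eta\widehat{\m B}_t$ onto $\mathcal D$
\EndFor
\State Draw $t$ uniformly from $[T]$, draw $\cC\sim\pi_{\Sig_t}$, and form
$\m Z\gets\m Z_\cC$ by \eqref{eq:law} with $\Sig=\Sig_t$
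\State \Return the retained set $[N]\setminus\cC$ and
$\m W\gets\m U^\top+\m Z\m V^\top$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Uniform variance bound]\label{lem:ascent}
Algorithm~\ref{alg:mvr} takes $O(N^5/\delta^4)$ operations and returns an
unbiased $\ell$-row estimator with
$\E[\m Z^\top\m M\m Z]\preceq(1+\delta)\beta\,\m I$. The expectation includes
all random choices of the algorithm.
\end{lemma}
\begin{proof}
Conditionally on the chosen covariance, $\E\m Z=\m 0$ by
Lemma~\ref{lem:moments}. By Lemma~\ref{lem:estimate}, the variance matrix of
the output is $\overline{\m B}=T^{-1}\sum_t\E\widehat{\m B}_t$, and
\[
 \|\widehat{\m B}_t\|_F\le\tr\widehat{\m B}_t
 \le(n/\xi)\langle\Sig_t,\widehat{\m B}_t\rangle_F\le G .
\]
Fix a unit vector $\vc x\in\R^n$ and let
$\Sig^\star=(1-\xi)\vc x\vc x^\top+(\xi/n)\m I\in\mathcal D$. Projection onto a
convex set is nonexpansive, so
\[
 \|\Sig_{t+1}-\Sig^\star\|_F^2\le\|\Sig_t-\Sig^\star\|_F^2
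 -2\eta\langle\Sig^\star-\Sig_t,\widehat{\m B}_t\rangle_F+\eta^2G^2 .
\]
Sum over $t$, using $\|\Sig_1-\Sig^\star\|_F^2\le2$ and
$\langle\Sig_t,\widehat{\m B}_t\rangle_F\le\beta$. This gives
\[
 \frac1T\sum_{t=1}^T\langle\Sig^\star,\widehat{\m B}_t\rangle_F
 \le\beta+\frac1{\eta T}+\frac{\eta G^2}2
 =\beta+G\sqrt{2/T}\le(1+\xi)\beta .
\]
Taking expectations yields
$\vc x^\top\overline{\m B}\vc x\le\beta(1+\xi)/(1-\xi)\le(1+\delta)\beta$. The
projection step diagonalizes its argument and projects the eigenvalues onto a
shifted simplex. Each iteration therefore costs $O(N^3)$.
\end{proof}

\subsection{Row reduction for long modes}
We use two results of Derezi\'nski, Warmuth, and Hsu \cite{dwh} on
volume-rescaled sampling, in the following form. Let $\vc u_i^\top$ be the rows
of $\m U$, let $q_i=\|\vc u_i\|_2^2/K$, and let $\vc x_i=\vc u_i/\sqrt{q_i}$
when $q_i>0$. Draw a $K$-set $\cS$ with probability $\det(\m U_\cS)^2$, add
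$m-K$ independent indices from $q$, and list all indices in random order as
$i_1,\ldots,i_m$. Let $\m X$ have the rows $\vc x_{i_j}^\top$, put
$\m A=\m X^\top\m X$, and let $\widetilde f_j=f_{i_j}/\sqrt{q_{i_j}}$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item the index sequence has density proportional to $\det\m A$ with respect to
$q^{\otimes m}$;
\item $\E[\m X^\dagger\widetilde{\vc f}]=\m U^\top\vc f$ for every $\vc f$.
\end{enumerate}

\begin{lemma}[Cost linear in the mode size]\label{lem:fast}
For $K\le\ell<N$ and $\delta\in(0,1]$, one can draw in
$O(NK^2)+(\ell/\delta)^{O(1)}$ operations an unbiased $\ell$-row estimator such
that, for every $\vc f$,
\[
 \E\|\m W\vc f-\m U^\top\vc f\|_2^2
 \le\frac{(1+\delta)K}{\ell-K+1}\,\|\vc f-\m P\vc f\|_2^2 .
\]
\end{lemma}
\begin{proof}
Draw the sample above with $m=\lceil21K\ell/\delta\rceil$, which costs
$O(NK^2+mK)$. Factor $\m X=\m Q\m R$ with orthonormal $\m Q$. Run
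Algorithm~\ref{alg:mvr} on $\m Q$ with accuracy $\delta/3$ and
$\m M=\m R^{-\top}\m R^{-1}$, so that $\tr\m M=\tr\m A^{-1}$. If its output is
$\m W'$, define $\m W\vc f=\m R^{-1}\m W'\widetilde{\vc f}$. This map reads at
most $\ell$ entries and is a left inverse of $\m U$. Its conditional mean is
$\m X^\dagger\widetilde{\vc f}$, so it is unbiased by (ii).

Put $z_i=(\vc f-\m P\vc f)_i/\sqrt{q_i}$ and $\vc z=(z_{i_j})_{j=1}^m$. For
$i\sim q$ we have
\[
 \|\vc x_i\|_2^2=K,\qquad \E\vc x_i\vc x_i^\top=\m I,\qquad
 \E z_i\vc x_i=\vc 0,\qquad s:=\E z_i^2\le\|\vc f-\m P\vc f\|_2^2 .
\]
We first show that
\begin{equation}
 \E\bigl[\tr(\m A^{-1})\|\vc z\|_2^2\bigr]\le\frac{mK}{m-K+1}\,s.
 \label{eq:mixed}
\end{equation}
A Gram determinant is the product of the squared distances of each vector from
the span of its predecessors. Under independent sampling from $q$, the first
factor equals $K$, and the expected squared distance from a $j$-dimensional
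subspace is $K-j$. Hence the Gram determinant of $k\le K$ sampled vectors has
mean $K!/(K-k)!$, even after conditioning on one sampled index. By
Cauchy--Binet, $e_k(\m A)$ has mean $\binom mkK!/(K-k)!$ under the same
conditioning. The ratio of these means for $k=K-1$ and $k=K$ is $K/(m-K+1)$.
Now \eqref{eq:mixed} follows from (i), because $e_{K-1}(\m A)$ is nonnegative
and equals $\det(\m A)\tr(\m A^{-1})$ when $\m A$ is invertible.

The error of the first stage is
\[
 \m X^\dagger\widetilde{\vc f}-\m U^\top\vc f
 =\tfrac1m\m X^\top\vc z+\bigl(\m A^{-1}-\tfrac1m\m I\bigr)\m X^\top\vc z .
\]
The set $\cS$ contains $i$ with probability $Kq_i$, so $\E\|\vc z\|_2^2=ms$. In
$\m X^\top\vc z$, the $m-K$ independent terms have mean zero. Applying
Cauchy--Schwarz to the other $K$ terms gives
$\E\|\m X^\top\vc z\|_2^2\le(K^3+mK)s$. Since $\tr\m A=mK$, we also have
$\|(\m A^{-1}-\m I/m)\m X^\top\|_F^2=\tr\m A^{-1}-K/m$. By \eqref{eq:mixed},
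the first stage therefore has variance at most
\[
 \frac{2(K^3+mK)}{m^2}\,s+\frac{2K(K-1)}{m-K+1}\,s
 \le\frac{7K^2}m\,s\le\frac\delta3\cdot\frac{Ks}{\ell-K+1}.
\]
The reduced problem has squared residual at most $\|\vc z\|_2^2$. By
Lemma~\ref{lem:ascent} and \eqref{eq:mixed}, the second stage has mean
conditional variance at most
\[
 \Bigl(1+\frac\delta3\Bigr)\frac{m}{m-K+1}\cdot\frac{Ks}{\ell-K+1}.
\]
The two variances add. Since $m/(m-K+1)\le1+\delta/20$, the claim follows.
\end{proof}

\section{Guarantees and complexity}
We state the one-mode result, combine the modes, and allocate the shared
budget. We then prove the lower bounds and record the consequences for noisy
measurements and fixed sensor layouts.

\subsection{Unbiased regression guarantee}

\begin{theorem}[Unbiased regression at every sample size]\label{thm:one}
Let $\m U\in\R^{N\times K}$ have orthonormal columns, let $K\le\ell<N$, and let
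$\m M\succ0$. There is an unbiased $\ell$-row estimator, whose law depends only
on $(\m U,\ell,\m M)$, such that
\begin{equation}
 \E\|\m W\vc f-\m U^\top\vc f\|_{\m M}^2
 \le\frac{\tr\m M}{\ell-K+1}\cdot\frac{N-\ell}{N-K}\,\|\vc f-\m P\vc f\|_2^2
 \qquad\text{for every }\vc f\in\R^N. \label{eq:one}
\end{equation}
For each $(N,K,\ell)$, no smaller multiple of $\tr\m M$ is valid for all
$\m U$ and $\m M$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ascent} and \eqref{eq:var} give \eqref{eq:one} with an extra
factor $1+\delta$. Replace $\m Z$ by its conditional mean given $\cC$. This
preserves \eqref{eq:feasible} and the zero mean, and it does not increase the
variance matrix. The estimator is now a finite list of probabilities $p_\cC$
and matrices $\m Y_\cC$. Since $\m M\succ0$, the matrices
$\sqrt{p_\cC}\,\m Y_\cC$ stay bounded as $\delta\to0$. Pass to a subsequence
along which they and the $p_\cC$ converge. If $p_\cC\to0$, then
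$p_\cC\m Y_\cC\to\m 0$, and discarding this set only lowers the limiting
variance matrix. The remaining limits define an unbiased estimator that
satisfies \eqref{eq:one}.

For optimality, let $\m U$ be block diagonal, with first block
$\vc 1_{n+1}/\sqrt{n+1}$ and second block $\m I_{K-1}$. Every left inverse uses
the last $K-1$ coordinates. Its first row therefore has at most $\ell-K+1$
nonzero entries in the first block, and they sum to $\sqrt{n+1}$. By
Cauchy--Schwarz, the first row of $\m Z$ has squared norm at least
$(n+1)/(\ell-K+1)-1=n\gamma$. For
$\m M=\operatorname{diag}(1,\tau,\ldots,\tau)$, the $n\times n$ variance matrix
thus has an eigenvalue at least $\gamma$. Let $\tau\to0$.
\end{proof}

Taking $\m M=\m I$ and adding the orthogonal residual gives
\[
 \E\|\m U\m W\vc f-\vc f\|_2^2
 \le\Bigl(1+\frac K{\ell-K+1}\Bigr)\min_{\vc g}\|\m U\vc g-\vc f\|_2^2 .
\]
Hence $K-1+\lceil K/\epsilon\rceil$ responses suffice for an unbiased
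$(1+\epsilon)$-approximation. With one more response, Lemma~\ref{lem:fast} with
$\delta=1/\ell$ attains this accuracy in polynomial time. For a general
full-rank design $\m X=\m U\m R$, the choice $\m M=\m R^{-\top}\m R^{-1}$
bounds the coefficient error, with $\tr\m M=\tr[(\m X^\top\m X)^{-1}]$.

\subsection{Tensor guarantee and cross-mode allocation}
Draw the modal estimators independently and set
\begin{equation}
 \m W_\otimes=\m W_R\otimes\cdots\otimes\m W_1,\qquad
 \widehat{\vc f}=\m U_\otimes\m W_\otimes\vc f. \label{eq:decoder}
\end{equation}
This reads only the grid formed by the retained modal indices. The core
estimate is computed by $R$ mode products on the observed subtensor.

\begin{theorem}[Tensor reconstruction guarantee]\label{thm:tensor}
Let $\m W_1,\ldots,\m W_R$ be independent unbiased $\ell_r$-row estimators
whose variance matrices for $\m M=\m I$ are at most $\varepsilon_r\m I$. Then,
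for every $\vc f$, the estimate \eqref{eq:decoder} satisfies
$\E\widehat{\vc f}=\m P_\otimes\vc f$ and
\begin{equation}
 \E\|\widehat{\vc f}-\vc f\|_2^2
 \le\Bigl(1+\max_{\emptyset\ne\cT\subseteq[R]}\prod_{r\in\cT}\varepsilon_r\Bigr)
 \|\vc f-\m P_\otimes\vc f\|_2^2 . \label{eq:tensor}
\end{equation}
Such estimators exist with $\varepsilon_r=\varepsilon(N_r,K_r,\ell_r)$ for
$K_r\le\ell_r<N_r$, and with $\varepsilon_r=0$ for $\ell_r=N_r$. If all
$\varepsilon_r\le1$, the factor in \eqref{eq:tensor} is
$1+\max_r\varepsilon_r$.
\end{theorem}
\begin{proof}
Because $\E\m Z_r=\m 0$, the cross terms vanish in
\[
 \E[\m W_r^\top\m W_r]=\m P_r+\m V_r\,\E[\m Z_r^\top\m Z_r]\,\m V_r^\top
 \preceq\m P_r+\varepsilon_r(\m I-\m P_r).
\]
Kronecker products preserve the order of positive semidefinite matrices.
Independence therefore gives $\E\m W_\otimes=\m U_\otimes^\top$ and
\[
 \E[\m W_\otimes^\top\m W_\otimes]\preceq
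 \m P_\otimes+\sum_{\cT\ne\emptyset}\Bigl(\prod_{r\in\cT}\varepsilon_r\Bigr)\m P_\cT .
\]
Subtracting the squared norm of the mean yields
\[
 \E\|\widehat{\vc f}-\m P_\otimes\vc f\|_2^2
 \le\sum_{\cT\ne\emptyset}\Bigl(\prod_{r\in\cT}\varepsilon_r\Bigr)\|\m P_\cT\vc f\|_2^2 .
\]
The residual $\vc f-\m P_\otimes\vc f$ is orthogonal to this error and has
squared norm $\sum_{\cT\ne\emptyset}\|\m P_\cT\vc f\|_2^2$. This proves
\eqref{eq:tensor}. Existence follows from Theorem~\ref{thm:one}.
\end{proof}

The variance terms of different sets of modes act on orthogonal parts of the
residual, so they do not accumulate. The budget should therefore equalize the
$\varepsilon_r$. For long modes this means allocating in proportion to the
ranks. By contrast, greedy FP minimization tends to leave most modes at their
minimum counts \cite{ortiz}.

\begin{theorem}[Shared-budget guarantee]\label{thm:budget}
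Let $L>K_\Sigma$ be an integer and put $\theta=K_\Sigma/(L-K_\Sigma)$. For
arbitrary factors, a nonadaptive procedure with budget $L$ and modal counts
\[
 \ell_r=\min\bigl\{N_r,\lfloor LK_r/K_\Sigma\rfloor\bigr\}
\]
is unbiased for $\m P_\otimes\vc f$ and has error factor
$1+\max\{\theta,\theta^R\}$. In particular, for $L\ge2K_\Sigma$ and every
$\vc f$,
\[
 \E\|\widehat{\vc f}-\vc f\|_2^2\le\frac L{L-K_\Sigma}\,
 \|\vc f-\m P_\otimes\vc f\|_2^2 .
\]
The grid and the modal decoders are drawn in $O(\sum_rN_rK_r^2)+L^{O(1)}$
operations.
\end{theorem}
\begin{proof}
The counts satisfy $\ell_r\ge K_r$ and $\sum_r\ell_r\le L$. A mode with
$\ell_r=N_r$ has zero variance. In any other mode, integrality gives
$(\ell_r+1)K_\Sigma\ge LK_r+1$, and hence
\[
 (\ell_r-K_r+1)K_\Sigma\ge K_r(L-K_\Sigma)+1\ge(1+L^{-2})K_r(L-K_\Sigma).
\]
Lemma~\ref{lem:fast} with $\delta=L^{-2}$ thus gives $\varepsilon_r\le\theta$.
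Apply Theorem~\ref{thm:tensor}. The stated cost includes orthonormalizing the
factors and uses $R\le L$.
\end{proof}

\subsection{Lower bounds for adaptive procedures}
Assume $N_r>K_r$. For a retained set $\cL_r$, let $\m U_r(\cL_r)$ be the row
submatrix and $\m A_r=\m U_r(\cL_r)^\top\m U_r(\cL_r)$. Call a grid
\emph{identifiable} if every $\m A_r$ is invertible. In that case, define
\[
 \alpha_r(\cL_r)=\frac{\tr\m A_r^{-1}-K_r}{N_r-K_r}.
\]
This quantity does not increase when rows are added. The next proof uses the
classical observation that adaptivity does not help under a Gaussian prior
\cite{tww}.

\begin{lemma}[Reduction to fixed grids]\label{lem:bayes}
Let $a_\cT\ge0$, for $\emptyset\ne\cT\subseteq[R]$, sum to one. Suppose that a
procedure has finite error factor $\rho$, and that the smallest grid containing
the entries it reads always belongs to a family $\mathfrak L$. Put
\[
 \Lambda=\min_{\cL\in\mathfrak L\text{ identifiable}}\
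 \sum_\cT a_\cT\prod_{r\in\cT}\alpha_r(\cL_r).
\]
If the output always lies in the model, then $\rho\ge1+\Lambda$. For arbitrary
outputs, $\rho\ge1+\Lambda-\zeta$, provided that $\zeta\le1$ and
$|\cL_r|\le\zeta(N_r-K_r)$ for all $r$ and all $\cL\in\mathfrak L$.
\end{lemma}
\begin{proof}
Let $d_\cT=\prod_{r\in\cT}(N_r-K_r)\prod_{r\notin\cT}K_r$ be the rank of
$\m P_\cT$. For independent standard Gaussian vectors $\vc g$ and $\vc z$, take
\[
 \vc f=t\,\m U_\otimes\vc g+\sum_\cT\sqrt{a_\cT/d_\cT}\ \m P_\cT\vc z .
\]
Then $\E\|\vc f-\m P_\otimes\vc f\|_2^2=1$, so \eqref{eq:rho} gives
\begin{equation}
 \rho\ge\E\|\m U_\otimes^\top(\widehat{\vc f}-\vc f)\|_2^2
 +\E\|(\m I-\m P_\otimes)(\widehat{\vc f}-\vc f)\|_2^2. \label{eq:split}
\end{equation}
Fix the random choices of the procedure. The event that its grid equals $\cL$
is determined by the entries on $\cL$, and on this event so is the output.
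Gaussian conditional means are linear, and the conditional covariance does not
depend on the observed values. Each term of \eqref{eq:split} is therefore at
least the smallest corresponding error of a linear map supported on a fixed
grid in $\mathfrak L$.

For the first term and a fixed grid, this error is
\begin{equation}
 \min_{\m W}\ t^2\|\m W\m U_\otimes-\m I\|_F^2
 +\sum_\cT\frac{a_\cT}{d_\cT}\|\m W\m P_\cT\|_F^2, \label{eq:penalty}
\end{equation}
where the columns of $\m W$ vanish off the grid. If the grid is not
identifiable, then $\m W\m U_\otimes$ is singular and \eqref{eq:penalty} is at
least $t^2$. Otherwise, let $\m W_r^0$ be $\m A_r^{-1}\m U_r(\cL_r)^\top$
padded with zero columns, and let $\m W^0$ be the Kronecker product of these
matrices. The rows in $\cL_r$ of $\m P_r(\m W_r^0)^\top$ and
$(\m I-\m P_r)(\m W_r^0)^\top$ are, respectively,
\[
 \m U_r(\cL_r)\qquad\text{and}\qquad\m U_r(\cL_r)(\m A_r^{-1}-\m I).
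\]
Thus each column of $\m P_\cT(\m W^0)^\top$ agrees on the grid with a model
tensor. If $\m W$ is another left inverse supported on the grid, it follows
that $(\m W-\m W^0)\m P_\cT(\m W^0)^\top=\m 0$. Consequently,
\begin{equation}
 \|\m W\m P_\cT\|_F^2\ge\|\m W^0\m P_\cT\|_F^2
 =\prod_{r\in\cT}(\tr\m A_r^{-1}-K_r)\prod_{r\notin\cT}K_r
 =d_\cT\prod_{r\in\cT}\alpha_r(\cL_r). \label{eq:gm}
\end{equation}
Comparison with $\m W^0$ shows that a minimizer $\m W_t$ of \eqref{eq:penalty}
has $\|\m W_t\m U_\otimes-\m I\|_F=O(1/t)$. It is therefore within $O(1/t)$ of
the left inverse $\m W_t+(\m I-\m W_t\m U_\otimes)\m W^0$. There are finitely
many grids, so \eqref{eq:gm} bounds the first term of \eqref{eq:split} below by
$\Lambda-o(1)$ as $t\to\infty$.

The second term equals one for outputs in the model. In general, a linear map
$\m Q$ supported on the grid satisfies
\[
 \operatorname{rank}(\m Q\m P_\cT)\le\prod_{r\in\cT}|\cL_r|\prod_{r\notin\cT}K_r
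 \le\zeta d_\cT .
\]
Hence $\|\m Q\m P_\cT-\m P_\cT\|_F^2\ge(1-\zeta)d_\cT$. Summing with the weights
$a_\cT/d_\cT$ bounds the second term below by $1-\zeta$.
\end{proof}

\begin{lemma}[Factors with no favorable subset]\label{lem:hard}
For $\delta\in(0,1)$ there is a constant $C_\delta$ with the following
property. If $N>K\ge C_\delta\log N$, then some orthonormal
$\m U\in\R^{N\times K}$ satisfies
$\alpha(\cS)\ge(1-\delta)\,\varepsilon(N,K,|\cS|)$ for every $\cS$ with
$(1+\delta)K\le|\cS|<N$.
\end{lemma}
\begin{proof}
Below, $c$ denotes positive constants that depend only on $\delta$. We may
assume that $K$ is large in terms of $\delta$. Let $\m G\in\R^{N\times K}$ be
standard Gaussian and $\m U=\m G(\m G^\top\m G)^{-1/2}$. Fix $\cS$ of size
$\ell$ in the stated range and put $d=\ell-K+1$, so that
$\delta K\le d\le\ell$. Then
\[
 (N-K)\alpha(\cS)=\tr\bigl[(\m G_\cS^\top\m G_\cS)^{-1}\m G^\top\m G\bigr]-K
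 =\sum_{j=1}^K\frac{\chi_j}{\sigma_j^2},
\]
where the $\sigma_j$ are the singular values of $\m G_\cS$. Given $\m G_\cS$,
the $\chi_j$ are independent chi-square variables with $N-\ell$ degrees of
freedom. Put
\[
 s=\tfrac12(\sqrt\ell-\sqrt K)\ge c\sqrt\ell,\qquad
 \omega_j=\max\{\sigma_j,s\}^{-2},\qquad\Omega=\sum_j\omega_j .
\]

The diagonal entries of $(\m G_\cS^\top\m G_\cS)^{-1}$ are $1/y_j$, where each
$y_j$ is chi-square with $d$ degrees of freedom. The average of the $y_j$ has
mean $d$ and variance at most $2d$. By Cauchy--Schwarz and Chebyshev's
inequality,
\[
 \sum_j\sigma_j^{-2}\ge\frac{K^2}{\sum_jy_j}\ge\Bigl(1-\frac\delta3\Bigr)\frac Kd
\]
with probability at least $0.9$. Also
$\Pr(\min_j\sigma_j<s)\le e^{-s^2/2}\le0.1$ \cite{davidson}. Hence the median
of $\Omega$ is at least $(1-\delta/3)K/d$. The vector of singular values is
$1$-Lipschitz in the Frobenius norm, so $\Omega$ is
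$(2\sqrt K/s^3)$-Lipschitz. Gaussian concentration about the median gives
\[
 \Pr\Bigl(\Omega<\bigl(1-\tfrac{2\delta}3\bigr)\tfrac Kd\Bigr)
 \le\exp\Bigl(-\frac{\delta^2Ks^6}{72d^2}\Bigr)\le e^{-cK\ell}.
\]

Given $\m G_\cS$, the weighted chi-square bound of \cite[Lemma~1]{laurent} is
\[
 \Pr\Bigl(\sum_j\omega_j\chi_j\le(N-\ell)\Omega-x\Bigr)
 \le\exp\Bigl(-\frac{x^2}{4(N-\ell)\sum_j\omega_j^2}\Bigr).
\]
Take $x=\delta(N-\ell)K/(3d)$ and use $\sum_j\omega_j^2\le K/s^4$. The right
side is then at most $e^{-cK(N-\ell)}$. The claimed inequality thus fails for
$\cS$ with probability at most $2e^{-cK\min\{\ell,N-\ell\}}$. There are at most
$N^{\min\{\ell,N-\ell\}}$ sets of size $\ell$. For large $C_\delta$, the sum of
the failure probabilities over all sets and sizes is less than one.
\end{proof}

\begin{theorem}[Worst-case optimality]\label{thm:lower}
For every $\delta\in(0,1)$ there is a constant $C'_\delta$, independent of $R$,
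such that the following statements hold for randomized adaptive procedures.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For all ranks and all $L\ge K_\Sigma$, there are factors for which every
procedure with budget $L$ has $\rho\ge1+K_\Sigma/L-\delta$.
\item Suppose that $L\ge(1+\delta)K_\Sigma$ and $\min_rK_r\ge C'_\delta\log L$.
There are factors for which every procedure with budget $L$ has
\[
 \rho\ge(1-\delta)\frac L{L-K_\Sigma}.
\]
If the ranks are equal, it also has
$\rho\ge\bigl((1-\delta)K_\Sigma/(L-K_\Sigma)\bigr)^R$.
\item Suppose that $(1+\delta)K_r\le\ell_r<N_r$ and $K_r\ge C'_\delta\log N_r$
for all $r$. There are factors of these dimensions for which every procedure
that uses at most $\ell_r$ indices in mode $r$ and returns a model tensor has
\[
 \rho\ge1+\max_{\emptyset\ne\cT\subseteq[R]}\ \prod_{r\in\cT}
 \bigl[(1-\delta)\,\varepsilon(N_r,K_r,\ell_r)\bigr].
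\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\m U_r$ consist of $t$ stacked copies of $\m I_{K_r}/\sqrt t$. Then
$\tr\m A_r^{-1}\ge K_r^2/\tr\m A_r=tK_r^2/|\cL_r|$. Hence
$\alpha_r(\cL_r)\ge K_r/|\cL_r|-o(1)$ as $t\to\infty$, uniformly for
$|\cL_r|\le L$. Apply Lemma~\ref{lem:bayes} with $a_{\{r\}}=K_r/K_\Sigma$ and
$\zeta=o(1)$. Cauchy--Schwarz gives
$\sum_rK_r^2/(K_\Sigma|\cL_r|)\ge K_\Sigma/L$.

(b) Choose $\zeta\in(0,1/2)$ small in terms of $\delta$, and let
$N_r=\lceil2L/\zeta\rceil$. For large $C'_\delta$, Lemma~\ref{lem:hard} applies
in each mode with accuracy $\zeta$, and $\zeta K_r\ge2$. Consider an
identifiable grid within the budget. Adding $\lceil\zeta K_r\rceil$ rows to
$\cL_r$ gives a set of size between $(1+\zeta)K_r$ and $2L$, without increasing
$\alpha_r$. Therefore
\[
 \alpha_r(\cL_r)\ge\frac{(1-\zeta)^2K_r}{|\cL_r|-K_r+2\zeta K_r}.
\]
The denominators sum to at most $L-K_\Sigma+2\zeta K_\Sigma$. Put
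\[
 \theta'=\frac{(1-\zeta)^2K_\Sigma}{L-K_\Sigma+2\zeta K_\Sigma}.
\]
With $a_{\{r\}}=K_r/K_\Sigma$, Cauchy--Schwarz gives $\Lambda\ge\theta'$. For
equal ranks and $a_{[R]}=1$, the inequality of arithmetic and geometric means
gives $\Lambda\ge(\theta')^R$. Since $L\le\zeta(N_r-K_r)$,
Lemma~\ref{lem:bayes} yields $\rho\ge1-\zeta+\Lambda$ in both cases. Finally,
$L-K_\Sigma\ge\delta K_\Sigma$ ensures that
$\theta'\ge(1-\delta)K_\Sigma/(L-K_\Sigma)$ for sufficiently small
$\zeta\le\delta$.

(c) Take the factors from Lemma~\ref{lem:hard}. Enlarging $\cL_r$ to size
$\ell_r$ shows that $\alpha_r(\cL_r)\ge(1-\delta)\varepsilon(N_r,K_r,\ell_r)$.
Apply Lemma~\ref{lem:bayes} with all weight on a maximizing set $\cT$.
\end{proof}

For $0<\epsilon\le1$ and all ranks, the smallest budget that guarantees the
factor $1+\epsilon$ for all factors therefore lies between $K_\Sigma/\epsilon$
and $K_\Sigma+\lceil K_\Sigma/\epsilon\rceil$. For fixed $\epsilon$, part (b)
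shows that the upper value is asymptotically exact as
$\min_rK_r/\log K_\Sigma\to\infty$. In that regime, even an allocation that
reacts to the observed entries cannot asymptotically improve the worst-case
guarantee of the proportional rule.

\subsection{Additional reconstruction analysis}
\subsubsection{Measurement noise}
Suppose that the entries are observed with centered, uncorrelated noise of
variance $\sigma^2$, independent of the design. For the estimators of
Theorem~\ref{thm:one} with $\m M=\m I$, the expected error increases by
\[
 \sigma^2\,\E\|\m W_\otimes\|_F^2
 \le\sigma^2\prod_r\bigl[K_r+\varepsilon_r(N_r-K_r)\bigr]
 =\sigma^2\prod_r\frac{K_r(N_r-K_r+1)}{\ell_r-K_r+1}.
\]
This is the product of the volume-sampling bounds for white noise in
\cite{avron}. Protection against mismatch thus preserves that guarantee.

\subsubsection{Fixed layouts for a signal population}
Averaging \eqref{eq:tensor} over a signal distribution with finite second
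moments shows that some realization of the design meets the same bound on
average. Every training set therefore has one deterministic grid, with fixed
modal decoders, that attains the factor $L/(L-K_\Sigma)$ in total squared error
whenever $L\ge2K_\Sigma$. This is consistent with \eqref{eq:det}, which
concerns a signal chosen after the grid.

\subsubsection{A numerical instance of the bounds}
The generic benchmark of \cite{srcg} has mode sizes $(80,90,100)$, ranks
$(6,7,8)$, and $L=42$. The proportional counts are $(12,14,16)$, and the modal
constants are approximately $0.788$, $0.801$, and $0.812$.
Theorem~\ref{thm:tensor} gives an error factor below $1.82$ for all factors of
these dimensions, using $2688$ of the $720{,}000$ entries. For orthonormal
factors with equal row norms, \eqref{eq:det} shows that every deterministic
procedure with this budget has error factor at least $720{,}000/14^3>262$.
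These values are evaluations of the proved bounds. We report no experiments.

\section{Conclusion}
We have bounded the reconstruction error of Kronecker-structured sampling for
tensors that need not follow the model. Once the budget is at least twice the
sum of the ranks, proportional allocation and unbiased modal estimators give
the expected error factor $L/(L-K_\Sigma)$ at every tensor order. For ranks
large compared with $\log L$, this is the asymptotic worst-case optimum. The
underlying one-mode theorem removes the logarithmic oversampling from unbiased
least-squares estimation and holds down to $\ell=K$. The design cost is linear
in the mode sizes, but its polynomial dependence on $L$ has high degree.
Finding a faster sampler with the same variance, and determining the exact
signal-error constant at small ranks, remain open.

\begin{thebibliography}{99}
\small
\bibitem{ranieri} J.~Ranieri, A.~Chebira, and M.~Vetterli, ``Near-optimal
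sensor placement for linear inverse problems,'' \emph{IEEE Trans. Signal
Process.}, vol.~62, 2014.
\bibitem{ortiz} G.~Ortiz-Jim\'enez, M.~Coutino, S.~P. Chepuri, and G.~Leus,
``Sparse sampling for inverse problems with tensors,'' \emph{IEEE Trans. Signal
Process.}, vol.~67, 2019.
\bibitem{ffw} H.~Li, D.~Liang, Z.~Zhou, and Z.~Xie, ``Fast sampling for linear
inverse problems of vectors and tensors using multilinear extensions,''
arXiv:2312.01574.
\bibitem{srcg} H.~Li, J.~Xu, and Z.~Xie, ``Spectral-residual continuous greedy
for tensor sampling,'' arXiv:2609.14346, 2026.
\bibitem{dw} M.~Derezi\'nski and M.~K. Warmuth, ``Reverse iterative volume
sampling for linear regression,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{chenprice} X.~Chen and E.~Price, ``Active regression via linear-sample
sparsification,'' in \emph{Proc. COLT}, 2019.
\bibitem{dwh} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu, ``Unbiased estimators
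for random design regression,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{dcmw} M.~Derezi\'nski, K.~L. Clarkson, M.~W. Mahoney, and M.~K.
Warmuth, ``Minimax experimental design: Bridging the gap between statistical
and worst-case approaches to least squares regression,'' in \emph{Proc. COLT},
2019.
\bibitem{cohendolbeault} M.~Dolbeault and A.~Cohen, ``Optimal pointwise
sampling for $L^2$ approximation,'' \emph{J. Complexity}, vol.~68, 2022.
\bibitem{chkifa} A.~Chkifa and M.~Dolbeault, ``Randomized least-squares with
minimal oversampling and interpolation in general spaces,'' \emph{SIAM J.
Numer. Anal.}, vol.~62, 2024.
\bibitem{rhc} J.~N.~K. Rao, H.~O. Hartley, and W.~G. Cochran, ``On a simple
procedure of unequal probability sampling without replacement,'' \emph{J. Roy.
Statist. Soc. Ser. B}, vol.~24, 1962.
\bibitem{drvw} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang, ``Matrix
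approximation and projective clustering via volume sampling,'' \emph{Theory
Comput.}, vol.~2, 2006.
\bibitem{avron} H.~Avron and C.~Boutsidis, ``Faster subset selection for
matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, 2013.
\bibitem{nst} A.~Nikolov, M.~Singh, and U.~T. Tantipongpipat, ``Proportional
volume sampling and approximation algorithms for A-optimal design,''
\emph{Math. Oper. Res.}, vol.~47, 2022.
\bibitem{kozyrev} I.~Kozyrev and A.~Osinsky, ``Subset selection for matrices by
volume sampling,'' arXiv:2610.08576, 2026.
\bibitem{diao} H.~Diao, R.~Jayaram, Z.~Song, W.~Sun, and D.~P. Woodruff,
``Optimal sketching for Kronecker product regression and low rank
approximation,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{fahrbach} M.~Fahrbach, G.~Fu, and M.~Ghadiri, ``Subquadratic Kronecker
regression with applications to tensor decomposition,'' in \emph{Proc.
NeurIPS}, 2022.
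\bibitem{gs} V.~Guruswami and A.~K. Sinop, ``Optimal column-based low-rank
matrix reconstruction,'' in \emph{Proc. SODA}, 2012.
\bibitem{rodomanov} A.~Rodomanov and D.~Kropotov, ``A randomized coordinate
descent method with volume sampling,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{belhadji} A.~Belhadji, R.~Bardenet, and P.~Chainais, ``Kernel
interpolation with continuous volume sampling,'' in \emph{Proc. ICML}, 2020.
\bibitem{fanuel} M.~Fanuel, J.~Schreurs, and J.~A.~K. Suykens, ``Determinantal
point processes implicitly regularize semiparametric regression problems,''
\emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized
infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{kulesza} A.~Kulesza and B.~Taskar, ``Determinantal point processes for
machine learning,'' \emph{Found. Trends Mach. Learn.}, vol.~5, 2012.
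\bibitem{tww} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski,
\emph{Information-Based Complexity}, Academic Press, 1988.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory,
random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of
Banach Spaces}, vol.~1, North-Holland, 2001.
\bibitem{laurent} B.~Laurent and P.~Massart, ``Adaptive estimation of a
quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\end{thebibliography}
\end{document}
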